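# A Square-Root Law for Energy-Controlled Step-Size Adaptation on Neal's Funnel

Claude

*Autonomous unpublished manuscript*

## Abstract

Local step-size adaptation lets the no-U-turn sampler (NUTS) enter the neck of a funnel, where every transition is expensive. We ask how much of this expense can be avoided. Cost is measured by gradient evaluations per transition times the worst asymptotic variance of a bounded function. On Neal's funnel with a fixed number $d\ge3$ of lower-level variables, whose log-variance has standard deviation $\sigma$, step-size-adaptive NUTS has cost of order at least $e^{\sigma^2/8}$. We then consider all reversible leapfrog samplers with unit mass, full momentum refreshment, bounded energy error and one step size per orbit. Their optimal cost is $e^{\sigma^2/16}$ up to powers of $\sigma$, and a Gibbs self-tuning sampler attains it. Letting the step size vary within the orbit can lower this exponent by at most a fraction $O(1/d)$. With a half-Cauchy prior on the scale, step-size-adaptive NUTS has infinite expected cost per transition, whereas the new sampler has finite cost per effective sample.

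## 1 Introduction

Hamiltonian Monte Carlo (HMC) and the no-U-turn sampler (NUTS) [3] move by leapfrog integration, so their step size must match the local curvature of the target. In hierarchical models this curvature varies over many orders of magnitude [5]. The standard example is Neal's funnel [4], in which $\omega$ is centered normal with standard deviation $\sigma$ and, given $\omega$, the variables $x_1,\dots,x_d$ are independent centered normals with variance $e^\omega$.

Bou-Rabee, Carpenter, Kleppe and Marsden [1] use Gibbs self-tuning (GIST) [2] to adapt the step size of NUTS reversibly. They fix a coarse time step and subdivide it until the energy error along the orbit is small. Their experiments show that the resulting chain enters the neck of the funnel. Later methods subdivide each coarse step separately [6, 7]. Others adapt the size of a single step [8], retry rejected proposals with smaller steps [9], or randomize the step size [10].

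These methods spend gradient evaluations in different ways, and it is natural to ask how many are necessary. Existing gradient lower bounds for HMC, such as [11, 12], concern log-concave targets and tuning that does not depend on the state. We know of no earlier matching upper and lower bounds for locally adaptive samplers on the funnel.

This paper gives such bounds for fixed $d\ge3$. The samplers we consider are reversible, have unit mass, and refresh the momentum fully. Apart from the sampler of [1], which is treated directly, they are also assumed to keep the energy error bounded along the path to the next state. Up to powers of $\sigma$, the cost per effective sample is as follows.

| Sampler | Cost on Neal's funnel |
|---|---|
| step-size-adaptive NUTS [1] | at least $e^{\sigma^2/8}$ |
| best with one step size per orbit and a state-independent number of steps | $e^{\sigma^2/8}$ |
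| best with one step size per orbit | $e^{\sigma^2/16}$ |
| best with step sizes varying within the orbit | between $e^{(1-O(1/d))\sigma^2/16}$ and $e^{\sigma^2/16}$ |

Here is the intuition. Changing $\omega$ by one unit takes about $\Lambda=e^{|\omega|/2}$ steps. Suppose a sampler attempts such a move with probability $r(\omega)$. Its work is then about $\mathbb E[r\Lambda]$, and its asymptotic variance is about $\mathbb E[1/r]$. A fixed coarse step corresponds to $r=1$, and fixed work corresponds to $r=1/\Lambda$. Both give the product $\mathbb E\Lambda$. The choice $r=\Lambda^{-1/2}$ gives $(\mathbb E\sqrt\Lambda)^2$.

Square-root allocations are classical in stratified sampling and randomized truncation [14]. Skipping expensive proposals at random appears in [9], and position-dependent integration times appear in [19]. Our contribution is to prove that an exact leapfrog sampler realizes this allocation, and that no rule in the class with one step size per orbit does better. The lower bound allows steps beyond the stability limit and rules that exploit rare momenta.

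Section 2 defines the targets, samplers and cost. Section 3 proves the lower bounds, and Section 4 presents the sampler. Sections 5 and 6 treat Neal's funnel and the half-Cauchy funnel. Appendix A proves the upper bound.

## 2 Short overview of funnels and sampling cost

### 2.1 Target distributions

Fix $d\ge3$. For $\theta=(\omega,x)\in\mathbb R\times\mathbb R^d$, let $\pi\propto e^{-U}$, where
$$
U(\theta)=V(\omega)+\tfrac d2\,\omega+\tfrac12e^{-\omega}|x|^2 .
$$
Write $\tau=e^{\omega/2}$ and $u=x/\tau$. Under $\pi$, the variable $\omega$ has density proportional to $e^{-V}$, and $u$ is an independent standard normal vector.

We assume that $V$ is even, convex and nonconstant, with $V(0)=0$. We also assume that $V'$ extends holomorphically to $|\operatorname{Im}\omega|<1$ and satisfies $|V'(\omega)|\le K(1+|\omega|)$ there. Let $\sigma$ be the larger of $1$ and the standard deviation of $\omega$. Define
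$$
w=2+|\omega|,\qquad W=2+\omega^2+|u|^2,\qquad M_\alpha(b)=\mathbb E\big[w^b e^{\alpha|\omega|}\big].
$$

### 2.2 Leapfrog samplers

Write the momentum as $\rho=(q,p)\in\mathbb R\times\mathbb R^d$. Let $H=U+|\rho|^2/2$ and $\mu\propto e^{-H}$. The leapfrog map $\Phi_h$ consists of a half kick $\rho\leftarrow\rho-\frac h2\nabla U(\theta)$, a drift $\theta\leftarrow\theta+h\rho$, and a second half kick.

A *leapfrog sampler* is a $\pi$-reversible kernel $P$ implemented as follows. From $\theta$, it draws $\rho\sim\operatorname{normal}(0,I)$ and returns the position $\theta^*$ of $z_N$, where
$$
z_0=(\theta,\rho),\qquad z_j=\Phi_{h_j}(z_{j-1}).
$$
The number $N\ge0$ and the nonzero real numbers $h_j$ may be chosen by any measurable randomized rule depending on $z_0$ and $U$. A rejection corresponds to $N=0$. We say that the sampler

- is *energy-controlled* if $H(z_j)\le H(z_0)+\Delta$ for all $j\le N$, where $\Delta>0$ is a fixed tolerance;
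- is *orbitwise* if $h_1=\dots=h_N$;
- has *fixed work* if $\mathbb E[N\mid\theta]\le\operatorname{cost}(P)$ for all $\theta$.

Here $\operatorname{cost}(P)$ is the stationary mean number of gradient evaluations per transition, and a transition is charged at least $N+1$. A sampler has fixed work, for example, if it always computes a proposal whose number of steps is drawn independently of the state. Its step size may still be adaptive.

Throughout, $c$ and $C$ are positive constants depending only on $d$, $K$ and $\Delta$. The notation $X\lesssim Y$ means $X\le C\sigma^CY$.

### 2.3 Cost per effective sample

Let $v(f)=\lim_n n^{-1}\operatorname{Var}\big(\sum_{i\le n}f(\theta_i)\big)\in[0,\infty]$ for the stationary chain. Following the work-times-variance criterion of [13], define
$$
\mathcal C(P)=\operatorname{cost}(P)\,\sup_{|f|\le1}v(f).
$$
Let $\mathcal E(g)=\frac12\mathbb E(g(\theta^*)-g(\theta))^2$ be the Dirichlet form. For reversible chains, the spectral theorem gives the standard formula [15]
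$$
v(f)+\operatorname{Var}f=2\sup_{g\text{ bounded}}\frac{\operatorname{Cov}(f,g)^2}{\mathcal E(g)},\tag{1}
$$
with $0/0=0$. Take $f=g=2\cdot\mathbf 1_A-1$ with $\pi(A)=1/3$. Then $\operatorname{Var}f=8/9$ and $\mathcal E(f)\le4/3$, so $v(f)>1/4$. Consequently, for all $|f|\le1$ and bounded $g$,
$$
\mathcal C(P)\ge\tfrac14\operatorname{cost}(P)\ge\tfrac14,\qquad
\mathcal C(P)\ge\tfrac25\operatorname{cost}(P)\,\frac{\operatorname{Cov}(f,g)^2}{\mathcal E(g)}.\tag{2}
$$

## 3 Limits of local adaptation

### 3.1 A speed limit in the neck

Linear stability suggests that steps in the neck have size $O(\tau)$. An adaptive rule need not obey this restriction, because much longer steps have small energy error from special states. We control these states through the angular momentum $x\wedge p$. Leapfrog conserves it for all step sizes, since kicks are parallel to $x$ and drifts are parallel to $p$ (see also [16]).

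**Lemma 1.** *Let $z_0,\dots,z_N$ be a leapfrog path with $\omega_0\le0$ and $H(z_j)\le H(z_0)+\Delta$ for all $j$. Set*
$$
B=W(\theta_0)+|\rho_0|^2,\qquad y=|u_0\wedge p_0|,\qquad a=\min\{1,(\omega_N-\omega_0)_+\},
$$
*and suppose $y>0$. Then*
$$
a\le CB^2\tau_0\,(Ny^{-1/3}+y^{-1}).\tag{3}
$$
*If all step sizes are equal, then*
$$
a\le CB^2\tau_0\,(N+y^{-1}).\tag{4}
$$

*Proof.* The conserved angular momentum has norm $J=\tau_0y$. Put $e_j=|\rho_j|^2+|u_j|^2$. The energy bound gives
$$
e_j\le e_0+2\Delta+2V(\omega_0)-2V(\omega_j)+d(\omega_0-\omega_j)\le CB+d(\omega_0-\omega_j)_+ .\tag{5}
$$

**Step 1: one leapfrog step.** Label the endpoints of a step of size $h$ by $\pm$, so that $\omega_-\le\omega_+$. Let $\bar e=\max(e_-,e_+)$, and let $\tilde p$ be the $x$-momentum during the drift. Then
$$
|\tilde p-p_\pm|=\frac{|h|\,|x_\pm|}{2\tau_\pm^2},\qquad |x_+-x_-|=|h|\,|\tilde p|.
$$
Hence
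$$
|\tilde p|\le\sqrt{\bar e}\,\min\Big\{1+\frac{|h|}{2\tau_+},\ \frac{2\tau_+}{|h|}\Big\}\le2\sqrt{\bar e},
$$
and therefore $|x_\pm|\le6\sqrt{\bar e}\,\tau_\pm^2/|h|$. Since $J=|x_-\wedge\tilde p|=|x_-\wedge x_+|/|h|$, we obtain
$$
|h|\le\frac{12\,\bar e\,\tau_-^2}{J},\qquad |h|^3\le\frac{36\,\bar e\,\tau_-^2\tau_+^2}{J}.\tag{6}
$$

Call the step *low* if $\omega_-\le\omega_0+1$, and put $\zeta=(\omega_0-\omega_-)_+$. For a low step, (5) bounds both $\bar e$ and $|\partial_\omega U(\theta_-)|$ by $C(B+\zeta)$. Then (6) gives $|h|\le C(B+\zeta)e^{-\zeta}\tau_0/y$. With $\varepsilon=B^2\tau_0/y$, it follows that
$$
|h|\le C\varepsilon,\qquad
\omega_+-\omega_-\le|h|\sqrt{\bar e}+\tfrac{h^2}2|\partial_\omega U(\theta_-)|\le C(\varepsilon+\varepsilon^2).\tag{7}
$$

**Step 2: arbitrary step sizes.** Both claims are trivial if $a=0$ or $\varepsilon\ge c$. We may therefore assume that $a>0$ and that every low step has $|h|\le1$ and $\omega_+-\omega_-\le1$.

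Let $j_1$ be the first index with $\omega_{j_1}\ge\omega_0+a$. Let $j_0$ be the last earlier index with $\omega_{j_0}\le\omega_0$. The $n=j_1-j_0$ steps between them are low, and their endpoints have $\omega\in[\omega_0-1,\omega_0+2]$. Each of these steps changes $\omega$ by at most $CB|h|$. The second bound in (6) gives
$$
a\le CB^{4/3}\tau_0\,n\,y^{-1/3},\tag{8}
$$
which proves (3).

**Step 3: equal step sizes.** If $h^2\le6e^2\tau_0^2$, then $a\le CB\tau_0N$. Otherwise $h^2/\tau_j^2\ge6$ for $j_0\le j\le j_1$. The recurrence
$$
x_{j+1}+x_{j-1}=(2-h^2/\tau_j^2)\,x_j
$$
then gives $|x_j|\le\frac12\max(|x_{j-1}|,|x_{j+1}|)$ for $j_0<j<j_1$. At the middle index,
$$
\tau_0y=J\le|x_j|\,|p_j|\le CB\tau_0\,2^{-n/2}.
$$
Thus $n\le C2^{n/3}\le C(B/y)^{2/3}$. Substituting this into (8) proves (4). ∎

### 3.2 Samplers with a fixed coarse step

**Theorem 2.** *Suppose every transition of a reversible sampler computes a leapfrog path from $(\theta,\rho)$, where $\rho\sim\operatorname{normal}(0,I)$. Suppose this path has equal steps, duration at least $T>0$, and energy error at most $\Delta$ throughout. Then*
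$$
4\,\mathcal C(P)\ge\operatorname{cost}(P)\ge c\min(1,T)\,M_{1/2}(0).
$$
*This applies to step-size-adaptive NUTS [1] with maximal depth at least $2$, with $T$ its coarse step and $\Delta=\log(1/a_{\min})$.*

*Proof.* Given $\omega_0$, the event $\{|u_0|\le2,\ |\rho_0|\le2,\ y\ge1\}$ has constant positive probability. On this event $\varepsilon\le Cw_0^4\tau_0$.

The first step is low. If $\omega_0\le-C$, then (7) gives $|\omega_1-\omega_0|\le1/w_0$. The first inequality in (5) now yields $\bar e\le C$, and (6) yields $|h|\le C\tau_0$. The path therefore has at least $cT/\tau_0$ steps, so
$$
\operatorname{cost}(P)\ge cT\,\mathbb E[e^{-\omega/2};\ \omega\le-C].
$$
The bound follows because $V$ is even and $\operatorname{cost}(P)\ge1$.

In [1], the step-size search stops only after computing an orbit whose energy range, including the fine grid points, is at most $\log(1/a_{\min})$. That orbit contains the first coarse step. ∎

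### 3.3 Arbitrary tuning rules

**Theorem 3.** *Every energy-controlled orbitwise leapfrog sampler satisfies*
$$
\mathcal C(P)\ge c\,M_{1/4}(-2)^2 .
$$
*If it also has fixed work, then $\mathcal C(P)\ge c\,M_{1/2}(-4)$.*

*Proof.* We may assume $\operatorname{cost}(P)<\infty$. Under $\mu$, the variable $y$ is independent of $\omega$ and is a product of independent $\chi_d$ and $\chi_{d-1}$ variables. Since $\mathbb E\chi_d^{-(d-1)}<\infty$,
$$
\mathbb P(y\le r)\le Cr^{d-1}.\tag{9}
$$
In particular $\mathbb Ey^{-1}\le C$, because $d\ge3$.

Given $\omega<0$, the event $|u|^2+|\rho|^2>4w$ has probability at most $Ce^{-w}\le C\tau$. Outside this event $B\le Cw^2$. Hence (4) gives
$$
\mathbb E[a\mid\omega]\le Cw^4\tau\,\mathbb E[1+N\mid\omega],\qquad\omega<0.\tag{10}
$$

For $\alpha\in\{1/4,1/2\}$ and $n\ge1$, let $g=1$ on $\omega\ge0$ and
$$
g(\omega)=\min\big\{n,\ e^{\alpha|\omega|}(1+|\omega|/8)^{-8\alpha}\big\}\quad\text{on }\omega<0.
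$$
This function is nonincreasing, and $|g'|\le g$. For $\omega<\omega^*$ we therefore have $0\le g(\omega)-g(\omega^*)\le a\,g(\omega)\mathbf 1_{\omega<0}$. By reversibility and (10),
$$
\mathcal E(g)=\mathbb E\big[(g(\omega)-g(\omega^*))^2;\ \omega<\omega^*\big]\le C\,\mathbb E\big[g^2w^4\tau(1+N);\ \omega<0\big].
$$

For $\alpha=1/4$ we have $g^2w^4\tau\le C$ on $\omega<0$, so $\mathcal E(g)\le C\operatorname{cost}(P)$. For $\alpha=1/2$ we have $gw^4\tau\le C$ there, so fixed work implies $\mathcal E(g)\le C\operatorname{cost}(P)\,\mathbb Eg$.

Take $f=-\operatorname{sgn}\omega$, for which $\operatorname{Cov}(f,g)=\mathbb Eg-1$. The two inequalities in (2) give $\mathcal C(P)\ge c(\mathbb Eg)^2$ in the first case and $\mathcal C(P)\ge c\,\mathbb Eg$ in the second. Let $n\to\infty$. ∎

## 4 A GIST sampler that attains the limit

Define a local budget for the number of steps by
$$
\Lambda(\theta)=(1+|\theta|)(1+|\nabla U(\theta)|).
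$$
Algorithm 1 draws a heavy-tailed number of steps and declines the move if that number exceeds the budget.

> **Algorithm 1.** *One transition from $\theta$, with energy tolerance $\Delta$.*
>
> 1. Draw $\rho\sim\operatorname{normal}(0,I)$.
> 2. Draw $k\ge1$ with probability $1/(k(k+1))$, and set $h=2^{-k}$.
> 3. Draw $L\ge1$ with $\mathbb P(L\ge n)=n^{-1/2}$. If $L>\Lambda(\theta)$, return $\theta$.
> 4. Compute $(\theta^*,\rho^*)=\Phi_h^L(\theta,\rho)$, recording the largest and smallest energies $H^+$ and $H^-$ along the path.
> 5. If $H^+-H^->\Delta$ or $L>\Lambda(\theta^*)$, return $\theta$.
> 6. Return $\theta^*$ with probability $1\wedge e^{H(\theta,\rho)-H(\theta^*,\rho^*)}$, and otherwise return $\theta$.

In GIST terms, the tuning distribution moves the mass of $\{L>\Lambda(\theta)\}$ to $L=0$. The test at $\theta^*$ is then the ratio of tuning probabilities. The step size is drawn at random and filtered by the energy check of [1], which costs only polynomial factors in the bounds below.

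For comparison, the *fixed-work variant* uses $\Lambda\equiv\infty$ and $\mathbb P(L=n)\propto n^{-2}\log^{-2}(n+1)$.

**Theorem 4.** *Algorithm 1 is an energy-controlled orbitwise leapfrog sampler, and*
$$
\mathcal C(P)\lesssim M_{1/4}(88)^2 .
$$
*The fixed-work variant is an energy-controlled orbitwise leapfrog sampler with fixed work, and it satisfies $\mathcal C(P)\lesssim M_{1/2}(88)$.*

The proof is in Appendix A. We have not tried to optimize the polynomial weights.

## 5 Neal's funnel

Let $V(\omega)=\omega^2/(2\sigma^2)$ with $\sigma\ge1$, so that $K=1$. Completing the square shows that $M_\alpha(b)$ equals $e^{\alpha^2\sigma^2/2}$ up to constants and powers of $\sigma$. Theorems 2–4 therefore give the following.

**Corollary 5.** *Fix $d\ge3$ and $\Delta>0$, and let $\sigma\to\infty$. Over energy-controlled orbitwise leapfrog samplers,*
$$
\inf_P\mathcal C(P)=e^{\sigma^2/16+O(\log\sigma)} .
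$$
*Over those with fixed work, the infimum is $e^{\sigma^2/8+O(\log\sigma)}$. Step-size-adaptive NUTS, with a fixed coarse step, a fixed threshold and any maximal depth at least $2$, has $\mathcal C(P)\ge e^{\sigma^2/8-O(1)}$.*

Changing the step size within the orbit can gain only a little more.

**Theorem 6.** *Let $\beta=1/(3(d-1))$. On Neal's funnel, every energy-controlled leapfrog sampler, orbitwise or not, satisfies*
$$
\mathcal C(P)\gtrsim\exp\Big(\frac{\sigma^2}{8(1+\beta)(2+\beta)}\Big).
$$

*Proof.* Set
$$
b=\frac{\sigma^2}{2(2+\beta)},\qquad Q=e^{-b^2/(2\sigma^2)},\qquad r=\big(e^{-b/2}/Q\big)^{1/(1+\beta)}\le1.
$$
Take $f=-\operatorname{sgn}\omega$ and $g=\min\{1,(-\omega-b)_+\}$. Then $\operatorname{Cov}(f,g)\gtrsim Q$ and $\mathbb P(\omega<-b)\le Q$.

By (9), the event $y<r^{3\beta}$ has probability at most $Cr$. Outside it, $y^{-1/3}\le r^{-\beta}$. Averaging (3) as in the proof of (10) gives
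$$
\mathcal E(g)\le\mathbb E[a;\ \omega<-b]\lesssim Qr+e^{-b/2}r^{-\beta}\operatorname{cost}(P)\le2Qr\operatorname{cost}(P).
$$
By (2), $\mathcal C(P)\gtrsim Q/r$, which is the stated exponential. ∎

For $d=10$, the dimension used in [1], this exponent exceeds $\sigma^2/17$. We do not determine the exact exponent for within-orbit adaptation.

*Remark.* Corollary 5 describes growth in $\sigma$. At $\sigma=3$ our polynomial factors exceed the exponentials, so it predicts no speed-up at that value. Theorems 3 and 6 do not cover nonreversible chains, position-dependent mass matrices, or paths with unbounded energy error.

## 6 The half-Cauchy funnel

For $\nu>0$, let $V(\omega)=\nu\log\cosh(\omega/2)$. This satisfies the assumptions of Section 2.1. The scale $\tau$ has density proportional to $\tau^{\nu-1}(1+\tau^2)^{-\nu}$, so $\nu=1$ is the half-Cauchy prior. The density of $\omega$ has tails of order $e^{-\nu|\omega|/2}$, and Theorems 2–4 give two different thresholds.

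**Corollary 7.** *Let $d\ge3$.*

1. *If $\nu\le1$, step-size-adaptive NUTS with maximal depth at least $2$ has infinite expected cost per transition at stationarity.*
2. *If $\nu>1/2$, Algorithm 1 has $\mathcal C(P)<\infty$.*
3. *If $\nu<1/2$, every energy-controlled orbitwise leapfrog sampler has $\mathcal C(P)=\infty$.*

## Appendix A. Efficiency of Algorithm 1

### A.1 Notation

Let $\alpha=1/4$ for Algorithm 1 and $\alpha=1/2$ for its fixed-work variant. In both cases,
$$
\mathbb P(L=n)\ge c\,n^{-1-2\alpha}\log^{-2}(n+1).\tag{11}
$$

Put $t=\log|x|^2$ and $\xi=t-\omega=\log|u|^2$. The variables $\omega$ and $\xi$ are independent and log-concave, so $(\omega,t)$ has a log-concave law. Every fixed moment of $|\omega|$, $|t|$ and $W$ is $\lesssim1$.

Three sets cover the state space:

- the *neck* $\{\omega\le0\}$, with slow coordinate $s=-\omega$;
- the *mouth* $\{t\ge0\}$, with slow coordinate $s=t$;
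- the *core* $\{\omega\ge-1,\ t\le1\}$.

We call the neck and the mouth *arms*. In each arm, divide every interval $j\le s<j+1$ into $\lceil e^{j/2}\rceil$ equal *cells*. On this interval set
$$
S=C_0(\sigma+j)^2,\qquad n_j=\lceil e^{j/2}/S\rceil,\qquad
\ell=\begin{cases}e^{-j/2}&\text{in the neck},\\1&\text{in the mouth}.\end{cases}
$$
Let $h^{(j)}$ be the power of two in $(\ell S^{-8}/2,\ \ell S^{-8}]$. The constant $C_0$ is chosen large in Lemma 10.

Let $\psi$ be the density of the slow coordinate under $\pi$. The density of $\omega$ is largest at $0$, where it lies between $c/\sigma$ and $C$. Since $V\le Cw^2$, both arms satisfy
$$
c\sigma^{-1}e^{-C(2+s)^2}\le\psi(s)\le C,\qquad s\ge-1.\tag{12}
$$
For the lower bound in the mouth, restrict the convolution to $\xi\in[0,1]$. The function $-\log\psi$ is convex, and the hazard rate of $\psi$ is increasing. Thus (12) implies
$$
|(\log\psi)'(s)|\le CS,\qquad\int_s^\infty\psi\le C\sigma\psi(s),\qquad s\ge0.\tag{13}
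$$

A position in the neck is *good* if $1\le|u|\le2$. A position in the mouth is good if $|\omega|+|u|^2\le S$. A momentum is good if
$$
-2\le q\le-1,\qquad|p|\le2,\qquad p\cdot x\ge|x|,\qquad|p\wedge x|\ge|x|.
$$
Given any position with $x\ne0$, the momentum is good with constant positive probability.

### A.2 Proof of Theorem 4

Single steps mix the chain within a cell (Lemmas 8 and 9), and long paths connect different cells (Lemma 10). We first derive the theorem from these lemmas.

**Step 1: reversibility and cost.** For fixed $(k,L)$, the map $\Phi_h^L$ followed by a momentum flip is a volume-preserving involution. It preserves the set of states that pass the tests in lines 3 and 5. Line 6 therefore gives detailed balance. Energy control holds by construction.

Algorithm 1 uses at most $1+\sum_{n\le\Lambda}n^{-1/2}\le1+2\sqrt\Lambda$ gradients on average from $\theta$. Since $\Lambda\le CW^2e^{|\omega|/2}$, its cost is at most $CM_{1/4}(2)$. The variant has fixed work and cost $1+\mathbb EL\le C$.

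By (1), it remains to prove that for $|f|\le1$ and bounded $g$,
$$
\operatorname{Cov}(f,g)^2\lesssim M_\alpha(88)\,\mathcal E(g).\tag{14}
$$
The kernel commutes with orthogonal transformations of $x$. Split $g$ into its average over these transformations and a remainder. The Dirichlet forms of the two parts sum to $\mathcal E(g)$, so we may treat them separately.

**Step 2: local oscillation of an invariant function.** Let $g$ be rotation invariant. Fix an arm, and take $m$ and $\varphi$ from Lemma 9. Define
$$
R(s)=\int_s^{s+S^{-10}}|\varphi(s')-\varphi(s)|\,ds' .
$$

Let $\gamma$ be the following measure on pairs $(z,L)$. Restrict $\mu$ to states in the arm with good position and good momentum. Given $z$, let $L$ be uniform on $\{1,\dots,n_j\}$, where $j=\lfloor s\rfloor$. Write $\theta_L$ and $s_L$ for the position and slow coordinate after $L$ steps of size $h^{(j)}$.

By Lemma 10, the path visits every cell that meets $[s,s+S^{-10}]$. These cells have length at most $e^{-j/2}\le2/n_j$. Hence
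$$
R(s)\le\frac2{n_j}\sum_{L=1}^{n_j}|\varphi(s_L)-\varphi(s)|.
$$
Good states have probability at least $c$ given $s$. Therefore
$$
\int_0^\infty S^{20}R\,\psi\le C\int S^{20}\Big(|\varphi(s)-g(\theta)|+|g(\theta)-g(\theta_L)|+|g(\theta_L)-\varphi(s_L)|\Big)d\gamma.\tag{15}
$$

For fixed $j$ and $L$, the leapfrog map is injective and volume preserving, and it changes $H$ by at most $1$ on good states. Each endpoint arises from at most two values of $j$. The measure of $\theta_L$ under $\gamma$ is thus at most $2e\,\pi$. Since $s_L\ge s$, Lemma 9 shows that the first and third terms in (15) are $\lesssim\mathcal E(g)^{1/2}$.

By (11) and Lemma 10, from a good state the sampler draws and accepts each pair $(h^{(j)},L)$ with $L\le n_j$ with probability at least
$$
c\,S^{-4}e^{-\alpha s}/n_j.\tag{16}
$$
Here we used $k\le CS$ and $\log(n_j+1)\le CS$. Consequently,
$$
\int S^{-4}e^{-\alpha s}(g(\theta)-g(\theta_L))^2\,d\gamma\le C\,\mathcal E(g).
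$$
Since $s\le|\omega|+\xi_+$, we also have $\mathbb E[S^{44}e^{\alpha s};\ s\ge0]\lesssim M_\alpha(88)$. Applying Cauchy–Schwarz to the middle term of (15) gives
$$
\int_0^\infty S^{20}R\,\psi\lesssim\big(M_\alpha(88)\,\mathcal E(g)\big)^{1/2}.\tag{17}
$$

**Step 3: global oscillation of an invariant function.** Divide each $[j,j+1)$ into $\lceil2S^{10}\rceil$ equal intervals. List all of these in order as $I_0,I_1,\dots$, and let $\varphi_i$ be the Lebesgue average of $\varphi$ on $I_i$.

Adjacent intervals have comparable lengths, and $I_{i+1}\subset[s,s+S^{-10}]$ for $s\in I_i$. Thus
$$
|\varphi(s)-\varphi_{i+1}|\le CS^{10}R(s)\quad(s\in I_i),\qquad
|\varphi_i-\varphi_{i+1}|\le CS^{20}\int_{I_i}R .
$$
By (13), $\int_{\inf I_i}^\infty\psi\le C\sigma\inf_{I_i}\psi$. Telescoping gives
$$
\int_0^\infty|\varphi-\varphi_0|\,\psi
\le C\int_0^\infty S^{10}R\,\psi+\sum_i|\varphi_{i+1}-\varphi_i|\int_{\inf I_i}^\infty\psi
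\ \lesssim\int_0^\infty S^{20}R\,\psi .
$$
Lemma 9 also gives $|\varphi_0-m|\le|I_0|^{-1}\int_0^1|\varphi-m|\lesssim\mathcal E(g)^{1/2}$.

Combine these bounds with (17) and Lemma 9, and add the contributions of the two arms and the core. The result is
$$
\mathbb E|g-m|\lesssim\big(M_\alpha(88)\,\mathcal E(g)\big)^{1/2}.
$$
Since $|\operatorname{Cov}(f,g)|\le2\,\mathbb E|g-m|$, this proves (14) for invariant $g$.

**Step 4: functions with zero spherical means.** Suppose $g$ has mean zero given $(\omega,|x|)$. Let $\vartheta$ be the angle between $x$ and $x^*$, and put $\kappa(\theta)=\mathbb E[\sin^2\vartheta\mid\theta]$.

Consider the operator that averages a function on $\mathbb S^{d-1}$ over directions at angle $\vartheta$. By Laplace's formula, it multiplies spherical harmonics of degree $n$ by $\mathbb E(\cos\vartheta+iX\sin\vartheta)^n$, where $X$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. For $n\ge1$ the modulus of this factor is at most
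$$
\mathbb E\big(1-(1-X^2)\sin^2\vartheta\big)^{1/2}\le1-\tfrac14\sin^2\vartheta .
$$
Given $(\omega,\omega^*,|x|,|x^*|,\vartheta)$, the directions of $x$ and $x^*$ form a uniform pair at angle $\vartheta$. Expanding the square in $\mathcal E(g)$ therefore gives $\mathbb E[\kappa g^2]\le8\,\mathcal E(g)$. Hence
$$
\operatorname{Cov}(f,g)^2\le(\mathbb E|g|)^2\le8\,\mathbb E[1/\kappa]\;\mathcal E(g).
$$

Lemma 8 gives, for all $x\ne0$,
$$
1/\kappa\le CW^2(1+|x|/\delta)^2\le CW^5(1+|x|^2).
$$
Thus $\{|x|\le1\}$ contributes $\lesssim1$ to $\mathbb E[1/\kappa]$. The positions in the mouth that are not good also contribute $\lesssim1$. This follows from Cauchy–Schwarz, because their probability given $t$ is at most $e^{-2t}=|x|^{-4}$.

At good positions in the mouth, (16) and Lemma 10(c) give $1/\kappa\le CS^{22}e^{\alpha s}$. Altogether $\mathbb E[1/\kappa]\lesssim M_\alpha(88)$, which completes the proof of (14). ∎

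### A.3 Lemmas related to single steps

**Lemma 8.** *For a small constant $c_1$, let $\delta(\theta)=c_1/\big((1+\tau^{-1})W\big)$. Then $|\nabla\delta|\le C$, and $P(\theta,\cdot)$ dominates $cW^{-2}$ times the uniform distribution on the ball of radius $\delta(\theta)$ about $\theta$.*

*Proof.* The gradient bound follows from $|\partial_\omega\log\delta|\le C$ and $|\nabla_x\log\delta|\le C/\tau$.

On the ball, $|\nabla U|\le CW(1+\tau^{-1})=Cc_1/\delta$. With probability at least $cW^{-2}$, the sampler draws $L=1$ and $h\in(\delta/2,\delta]$. The proposal then has density at least $c\delta^{-d-1}$ on the ball.

For a proposal in the ball, the drift momentum has norm at most $2$. Each half kick, and the change in $U$, is at most $Cc_1$. The energy error is therefore at most $Cc_1\le\min(1,\Delta)$. The budget tests pass because $\Lambda\ge1$, so the proposal is accepted with probability at least $1/e$. ∎

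**Lemma 9.** *Let $g$ be bounded and rotation invariant. There are a number $m$ and, for each arm, a function $\varphi(s)$ constant on cells, such that*
$$
\mathbb E\big[|g-m|;\ \mathrm{core}\big]+\mathbb E\big[S^{20}|g-\varphi(s)|;\ s\ge0\big]+\int_0^1|\varphi(s)-m|\,ds\ \lesssim\ \mathcal E(g)^{1/2}.
$$

*Proof.* Let $D(\theta)=\mathbb E[\,|g(\theta^*)-g(\theta)|\mid\theta\,]$, so that $\mathbb ED^2\le2\mathcal E(g)$. Let $\chi$ be a smooth radial probability density supported in the unit ball, and set
$$
G(\theta)=\int g\big(\theta+\delta(\theta)\eta\big)\chi(\eta)\,d\eta .
$$
This function is smooth and rotation invariant. Its smoothing kernel has total mass one and has $\theta$-gradient at most $C\delta^{-d-2}$. Subtracting the constant $g(\theta)$ under the integral and using Lemma 8 gives
$$
|G-g|+\min(1,\tau)\,|\nabla G|\le CW^3D.\tag{18}
$$

We use Bobkov's inequality [18]. For a log-concave random vector $Y$ and a bounded smooth function $F$,
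$$
\mathbb E|F(Y)-\mathbb EF(Y)|\le C\big(\mathbb E|Y-\mathbb EY|^2\big)^{1/2}\,\mathbb E|\nabla F(Y)|.
$$
Let $A$ be a cell or the core. It is convex in the coordinates $(\omega,t)$. Apply the inequality to the conditional law on $A$, after dividing each coordinate by its conditional standard deviation. This gives
$$
\mathbb E_A|G-\mathbb E_AG|\le C\,\mathbb E_A\big[(\operatorname{sd}_A\omega+|x|\operatorname{sd}_At)\,|\nabla G|\big].
$$

Put $Z=(1+\mathbb E_A[\omega^2+t^2])^{1/2}$. The factor in parentheses is at most $CZW\min(1,\tau)$ in each case:

- in a neck cell, $\operatorname{sd}_A\omega\le C\tau$ and $|x|\le W\tau$;
- in a mouth cell, $|x|\operatorname{sd}_At\le C$ and $\tau\ge1/|u|\ge1/W$;
- in the core, $|x|\le C$ and $\tau\ge c$.

By (18), $\mathbb E_A|g-\mathbb E_AG|\le C\,\mathbb E_A[ZW^4D]$.

Define $\varphi=\mathbb E_AG$ on each cell and $m=\mathbb E_AG$ for the core. By Jensen's inequality, every fixed moment of $Z$ over an arm or the core is $\lesssim1$. Summing over cells and applying Cauchy–Schwarz bounds the first two terms of the lemma.

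Finally, the set $\{(s,\xi)\in[0,1]^2\}$ lies in both the arm and the core. On it, $(s,\xi)$ has density at least $c/\sigma$. The third bound follows from the first two by the triangle inequality. ∎

### A.4 Lemmas related to long paths

**Lemma 10.** *Let $C_0$ be sufficiently large. Given $s\ge0$, a position is good with probability at least $c$ in the neck, and at least $1-\frac12e^{-2s}$ in the mouth.*

*Start from a good position and a good momentum with $j\le s<j+1$, and take $n_j$ steps of size $h^{(j)}$. Then:*

*(a) For all $0\le L\le n_j$, we have $|H(z_L)-H(z_0)|\le\min(1,\Delta/2)$ and $\Lambda(\theta_L)\ge n_j$.*

*(b) The slow coordinate increases, stays below $s+1$, and visits every cell that meets $[s,s+S^{-10}]$.*

*(c) In the mouth, the angle between $x_0$ and $x_L$ has sine at least $cS^{-9}$ when $n_j/2\le L\le n_j$.*

*Proof.* The probability bound in the neck follows from the independence of $u$ and $\omega$. In the mouth, (12) shows that the conditional density of $\xi$ is at most $C\sigma e^{C(2+s)^2}$ times its unconditional density. The position is good unless $e^\xi>S/3$ or $\xi<-S/3$. These events have unconditional probability at most $Ce^{-cS}$, which gives the claim for large $C_0$.

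Write $h=h^{(j)}$. We prove the energy bound by induction on $L$, together with the claim that the slow coordinate increases and stays below $s+1$. Suppose these statements hold before step $L$.

*Motion in the neck.* At the preceding points, the energy bound gives $|u|^2+|\rho|^2\le C(2+j)\le S$. Hence $|\partial_\omega U|\le CS$. The total integration time is at most $n_jh\le2S^{-8}$, so $q$ changes by at most $CS^{-7}$. Each drift thus decreases $\omega$ by an amount between $h/2$ and $3h$.

*Motion in the mouth.* Initially $H\le CS^2$. While $t\ge0$ we have $\omega\ge-\log|u|^2$, and hence $d\omega/2+|u|^2/4\ge-C$. The energy bound therefore gives $|\omega|+|u|^2+|\rho|^2\le CS^2$ at the preceding points. There,
$$
|\nabla_xU|=|u|^2/|x|\le CS^2e^{-j/2}.
$$
The total time is at most $2S^{-8}e^{j/2}$. So $p$ changes by at most $CS^{-6}$, and $x$ changes by at most $CS^{-8}|x_0|$. Each drift thus increases $t$ by an amount comparable to $h/|x_0|$.

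In both arms, each step increases $s$ by an amount comparable to $S^{-8}e^{-j/2}$. The total increase is at most $CS^{-8}<1$.

*Energy.* In both arms, the preceding points satisfy $|\omega|+|u|^2+|\rho|^2\le S^3$. On the complex ball of radius $\lambda=\ell S^{-3}$ about each of their positions, $|\nabla U|\le CS^3/\ell\le S^3/\lambda$. In the mouth this uses $1/\tau\le|u|$. Lemma 11 with $A=S^{3/2}$ and $r=\lceil S\rceil$ gives
$$
|H(z_L)-H(z_0)|\le CS^3\big(S^{-7/2}+n_je^{-S}\big)\le CS^{-1/2}.
$$
For large $C_0$ this closes the induction.

*Budget.* There is nothing to check for the variant. For Algorithm 1 in the mouth, $\Lambda(\theta_L)\ge1+|x_L|\ge n_j$. In the neck, conservation of angular momentum and $\tau_L\le\tau_0$ give $|u_L|\,|p_L|\ge|u_0\wedge p_0|\ge1$. Thus
$$
\Lambda(\theta_L)\ge1+|u_L|/\tau_L\ge1+e^{j/2}S^{-1/2}\ge n_j.
$$
This proves (a).

The increments of $s$ are shorter than the cells they meet, and their sum is at least $cS^{-9}\ge S^{-10}$. This proves (b).

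In the mouth, all drift momenta are within $CS^{-6}$ of $p_0$. Hence $|x_0\wedge x_L|\ge Lh|x_0|/2$, which proves (c). ∎

The last lemma is the exponentially accurate energy estimate of Benettin and Giorgilli [17]; see also [16, Chapter IX]. We include the argument to make the uniformity of the constants explicit.

**Lemma 11.** *Let $z_0,\dots,z_n$ be a leapfrog path with step size $h>0$. Suppose that for each $i<n$ we have $|\rho_i|\le A$, and that $\nabla U$ is holomorphic and bounded by $A^2/\lambda$ on the complex ball of radius $\lambda$ about $\theta_i$. If $r\ge2$ is an integer and $hA/\lambda\le c/r$, then*
$$
|H(z_n)-H(z_0)|\le CA^2\big(hA/\lambda+ne^{-r}\big).
$$

*Proof.* Rescaling position by $\lambda$ and momentum by $A$ reduces the claim to $A=\lambda=1$.

The Baker–Campbell–Hausdorff formula gives a formal series $H+\sum_{l\ge1}h^lH_l$ that is invariant under $\Phi_h$. In Dynkin's form, $H_l$ is a combination of nested Poisson brackets of $l+1$ functions from $\{U,|\rho|^2/2\}$. The absolute values of the coefficients sum to at most $C^l$. Applying Cauchy's estimate once per bracket gives $|H_l|\le(Cl)^l$ on the complex ball of radius $1/2$ about each $z_i$ with $i<n$.

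Let $\widetilde H=H+\sum_{1\le l<r}h^lH_l$. For complex $|h|\le ec/r$, with $c$ small, we have $|\widetilde H-H|\le C|h|$ on these balls. On that disc the function
$$
h\mapsto\widetilde H(\Phi_hz_i)-\widetilde H(z_i)
$$
is holomorphic, is bounded by $C$, and vanishes to order at least $r$ at $0$. By Schwarz's lemma it is at most $Ce^{-r}$ for $|h|\le c/r$. Sum over $i<n$, and replace $\widetilde H$ by $H$ at the two endpoints. ∎

## References

1. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and M. Marsden. Incorporating local step-size adaptivity into the no-U-turn sampler using Gibbs self tuning. arXiv:2408.08259, 2024.
2. N. Bou-Rabee, B. Carpenter and M. Marsden. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253, 2024.
3. M. D. Hoffman and A. Gelman. The no-U-turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. *J. Mach. Learn. Res.* 15, 2014.
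4. R. M. Neal. Slice sampling. *Ann. Statist.* 31, 2003.
5. M. Betancourt and M. Girolami. Hamiltonian Monte Carlo for hierarchical models. arXiv:1312.0906, 2013.
6. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and S. Liu. The within-orbit adaptive leapfrog no-U-turn sampler. arXiv:2506.18746, 2025.
7. J. H. Tran, T. S. Kleppe and N. Bou-Rabee. Locally adaptive step sizes for Hamiltonian Monte Carlo methods. arXiv:2610.16506, 2026.
8. M. Biron-Lattes, N. Surjanovic, S. Syed, T. Campbell and A. Bouchard-Côté. autoMALA: locally adaptive Metropolis-adjusted Langevin algorithm. *AISTATS*, 2024.
9. C. Modi, A. Barnett and B. Carpenter. Delayed rejection Hamiltonian Monte Carlo for sampling multiscale distributions. arXiv:2110.00610, 2021.
10. S. Grazzi, S. Livingstone and L. Riou-Durand. On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710, 2026.
11. Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.
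12. N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.
13. P. W. Glynn and W. Whitt. The asymptotic efficiency of simulation estimators. *Oper. Res.* 40, 1992.
14. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
15. C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
16. E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.
17. G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.* 74, 1994.
18. S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
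19. S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. arXiv:1601.08057, 2016.
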